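\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iu}{\mathcal{I}^{u}}
\newcommand{\Iw}{\mathcal{I}^{\omega}}
\newcommand{\ol}{\mathrm{ol}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rec}{\mathrm{rec}}
\newcommand{\sat}{\operatorname{sat}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Transient frequency control from remote buses\\
in linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which placements of controllers can keep the
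frequencies of a given set of buses within safe bounds under transient
disturbances of any size, while preserving convergence to the open-loop
equilibrium. We consider linearized swing dynamics with known parameters
and unconstrained inputs. The protected frequencies start strictly inside
their bounds, and the steady-state frequency lies between prescribed
thresholds. Zhang and Cort\'es solved this problem with a controller at
every protected bus. We replace that hypothesis by a rank condition and
prove it necessary and sufficient. Our controller measures only the
protected frequencies, uses no forecast, and switches off in finite time.
Its dead zone is weaker than theirs, which cannot be kept once a protected
bus lacks a controller. On a tree, the rank condition holds exactly when
disjoint paths join controllers to all protected buses. On a
$(k+1)$-connected network with generic parameters, any $k+1$ controllers
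protect any $k$ buses. Under a strict form of the condition, the
worst-case peak input of our design grows with the size of a disturbance
pulse at the optimal rate, up to logarithmic factors.
\end{abstract}

\section{Introduction}

A large frequency excursion can trip a generator even when the network
would eventually resynchronize. Fast power injections can prevent such
excursions, but the devices that supply them need not be located at the
buses that are at risk. It is therefore natural to ask from where the
frequency of a bus can be protected.

Zhang and Cort\'es~\cite[Theorem~V.1]{ZC18} give a predictive controller
for the linearized swing equations with four properties: the state
converges to the open-loop equilibrium, each input is zero while its own
bus frequency is between two thresholds, the input vanishes in finite
time, and the protected frequencies remain safe. The controller uses the
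network state and a forecast that is exact, at the current time, at the
protected buses. Every protected bus must carry a controller, and they
point out that this is necessary for invariance of the closed safe set.
That obstruction concerns states on the boundary of the set. It leaves
open what can be done from the interior, which is the question we settle.

\textit{Literature review:} Related designs cover nonlinear power
flows~\cite{ZC19,ZC21}, layered architectures~\cite{ZC20}, and learned
policies~\cite{YZC24}. The recent filters of~\cite{AD26} use local
estimates of frequency and its derivative, and come with bounds on
possible violations. In all these works, limits are imposed at buses that
carry a controller. The work~\cite{ATJ26} acts through governor and
exciter references and certifies safety for specified disturbance classes.
We know of no earlier characterization of the placements that guarantee
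frequency safety for disturbances of arbitrary size.

Several of our tools come from general control theory. For
right-invertible constraints and no disturbances, Saberi, Han, and
Stoorvogel~\cite{SHS02} identify zeros in the open right half-plane as the
obstruction to constrained stabilization, and our rank condition is of
this type. Attenuating disturbances by approximate inversion is the theme
of almost disturbance decoupling~\cite{WW89}. Our controller combines the
internal model structure~\cite{GM82}, a cascade in the spirit of the
funnel pre-compensator~\cite{BR18}, and null controllability with small
inputs~\cite{Son84}. Disjoint paths govern the generic rank and zeros of
systems with independent parameters~\cite{DCW03}. Those results do not
apply directly here, since a susceptance enters four matrix entries. For
one input and one output, \cite{AR15,KHR16} relate minimum phase behavior
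to uniqueness of the connecting path, and unstable zeros to long
alternative paths. Parts~(b) and~(d) of Theorem~\ref{thm:graph} are
multi-bus versions of these observations. Unique linkages are used to
study matrices with a given graph in~\cite{FFH19}.

\textit{Statement of contribution:} We work with the model
of~\cite{ZC18}, with exactly known parameters, no input limits, and
initial states in the interior of the safe set. First, we show that safety
and convergence can be achieved for all admissible injections if and only
if a polynomial matrix has full row rank in the open right half-plane
(Theorem~\ref{thm:main}). Every placement allowed in~\cite{ZC18} passes
this test. The controller needs no forecast, no measurement of injections
or flows, and no bound on the disturbance. It stays off until a protected
frequency crosses a threshold and vanishes after a finite time. The
stronger dead zone of~\cite{ZC18} is attainable exactly when every
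protected bus has a controller. Second, when the rank condition also holds
on the imaginary axis, we find the optimal growth exponent of the peak
input under pulses (Proposition~\ref{prop:effort}). For one protected bus
at distance $d$ from the nearest controller, it is $2d+1$. Third, we
translate the rank condition into conditions on the graph
(Theorem~\ref{thm:graph}). Unlike~\cite{ZC18}, our design does not attempt
to reduce a quadratic cost.

\section{Preliminaries}

This section fixes notation and collects the graph notions we use.

\subsubsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced norm,
$\mathbf{1}$ for the all-ones vector, $\mathbf{e}_i$ for the $i$th unit
vector, and $\partial$ for $d/dt$. The submatrix of $A$ with rows $X$ and
columns $Y$ is $A[X,Y]$, and $X^c$ is the complement of $X$. An empty
determinant equals $1$. The letters $c$ and $C$ denote positive constants
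that may change between occurrences.

\subsubsection{Algebraic graph theory}
Let $\mathcal{G}=(\I,\mathcal{E})$ be an undirected graph and
$X,Y\subseteq\I$. A \emph{linkage} from $X$ to $Y$ is a family of $|Y|$
vertex-disjoint paths, each starting in $X$ and ending in $Y$. A single
vertex counts as a path. By Menger's theorem, a linkage exists if and only
if every vertex set that meets all paths from $X$ to $Y$ has at least
$|Y|$ elements.

Suppose $|X|=|Y|$. Each path of a linkage then contains exactly one vertex
of $X$ and one of $Y$. Hence two linkages coincide if the edge set of one
is contained in that of the other. In a tree there is at most one linkage,
because the difference of the unit flows along two linkages is a
circulation.

Let $Z$ be symmetric, with off-diagonal entries $-b_{ij}$ on edges and $0$
elsewhere. For $|X|=|Y|$, a bijection from $X^c$ to $Y^c$ splits into
disjoint paths between $Y$ and $X$ and a permutation of the remaining
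vertices. Grouping the terms of the determinant accordingly gives the
standard expansion
\begin{equation}\label{eq:expansion}
\det Z[X^c,Y^c]=\sum_{\Pi}\pm\, b(\Pi)\det Z[\Pi^c,\Pi^c].
\end{equation}
Here $\Pi$ ranges over the linkages from $X$ to $Y$, $b(\Pi)$ is the
product of the $b_{ij}$ over its edges, $\Pi^c$ is the set of vertices it
misses, and the sign depends only on $\Pi$.

\section{Problem statement}

We recall the model of~\cite{ZC18} and then explain which of its
requirements make sense for remote controllers.

\subsection{Power network model}

Let $\mathcal{G}$ be connected, with $n$ buses, $m$ lines, and incidence
matrix $D\in\real^{m\times n}$. The line flows $f$ and the frequency
deviations $\omega$ obey
\begin{subequations}\label{eq:model}
\begin{align}
\dot f&=Y_bD\omega,\\
M\dot\omega&=-E\omega-D^Tf+p+u.
\end{align}
\end{subequations}
The diagonal matrices $M$, $E$, and $Y_b$ contain the inertias $M_i$,
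damping coefficients $E_i$, and susceptances $b_{ij}$, all positive. The
input $u$ is supported on the set $\Iu$ of controlled buses, and we
identify it with a vector in $\real^{\Iu}$ when convenient. The set $\Iw$
of protected buses has $k\geq1$ elements. We do \emph{not} assume
$\Iw\subseteq\Iu$.

Each $i\in\Iu\cup\Iw$ has a bounded open threshold interval
$\mathcal{T}_i$ containing $0$. Each $i\in\Iw$ has a safe interval
$[\underline\omega_i,\bar\omega_i]$ whose interior contains the closure of
$\mathcal{T}_i$. With $x=(f,\omega)$, let
\[
\Gamma=\{x:\underline\omega_i\leq\omega_i\leq\bar\omega_i
\text{ for all }i\in\Iw\},
\]
and let $\Gamma^\circ$ be its interior. Our hypothesis on $p$ is the one
used in~\cite{ZC18}.

\begin{assumption}[Admissible injection]\label{as:p}
The injection $p$ is piecewise continuous and equals a constant $p^*$
after a finite time. The frequency
$\omega_\infty=\sum_ip_i^*/\sum_iE_i$ belongs to every $\mathcal{T}_i$.
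\end{assumption}

A \emph{pulse of size $P$} is a piecewise continuous injection with
$\|p(t)\|\leq P$ that vanishes for $t>1$. Pulses are admissible, and we
always apply them from $x(0)=0$.

Let $x^{\ol}$ be the solution of~\eqref{eq:model} with the given $x(0)$
and $p$ and with $u=0$. The unforced dynamics are exponentially stable on
the invariant subspace $\operatorname{range}(Y_bD)\times\real^n$, by
LaSalle's principle applied to $f^TY_b^{-1}f+\omega^TM\omega$. Therefore
$x^{\ol}$ is Lipschitz and converges to an equilibrium
$x_\infty=(f_\infty,\omega_\infty\mathbf{1})$, and $x-x^{\ol}$ is the
convolution of $u$ with an exponentially decaying kernel. Let
\begin{align*}
L&=D^TY_bD,\qquad Z(s)=Ms^2+Es+L,\\
G(s)&=s\,Z(s)^{-1}[\Iw,\Iu].
\end{align*}
Then $G$ is the transfer matrix from $u$ to the protected frequencies. It
is strictly proper and its poles have negative real part.

\subsection{Control goal}

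We seek a controller that keeps $x$ in $\Gamma$, lets $x$ converge to
$x_\infty$, and eventually switches off. In~\cite{ZC18} this is achieved
from every $x(0)\in\Gamma$, together with the local dead zone
\begin{equation}\label{eq:deadzone}
u_i(t)=0\quad\text{whenever }\omega_i(t)\in\mathcal{T}_i,\quad i\in\Iu.
\end{equation}
Each of these two features forces $\Iw\subseteq\Iu$.

\begin{lemma}[Limits of remote control]\label{lem:limits}
Suppose $i\in\Iw\setminus\Iu$.
\begin{enumerate}
\item[(a)] For some $x(0)$ on the boundary of $\Gamma$ and some admissible
$p$, the state leaves $\Gamma$ under every input.
\item[(b)] For some pulse, the state leaves $\Gamma$ under every input
that satisfies~\eqref{eq:deadzone}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=P\mathbf{e}_i$ on $[0,1]$ and $p=0$ afterwards. For~(a), take
$f(0)=0$, $\omega(0)=\bar\omega_i\mathbf{e}_i$, and $P>E_i\bar\omega_i$.
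Then $\dot\omega_i(0)>0$ regardless of $u$.

For~(b), $x(0)=0$ gives
$\omega^{\ol}(t)=Pt\,\mathbf{e}_i/M_i+O(Pt^2)$. Let
$t_P=2M_i\bar\omega_i/P$. On $[0,t_P]$, the open-loop frequencies of all
other buses are $O(1/P)$. For large $P$, \eqref{eq:deadzone} thus forces
$u=0$ on this interval, and $\omega_i(t_P)=2\bar\omega_i+O(1/P)$ is
unsafe.
\end{proof}

We therefore start from $\Gamma^\circ$, and we let the protected
frequencies decide when the controllers are activated.

\section{Open-loop analysis and input generation}

Here we introduce the condition on the placement, prove that it is
necessary, and build the three components of our controller.

\subsection{A rank condition on the placement}

\begin{definition}[Protective placement]\label{def:protective}
A nonzero $v\in\complex^n$ is \emph{hidden from $X\subseteq\I$ at
$s\in\complex$} if
\begin{equation}\label{eq:hidden}
v_i=0\ \ (i\in X),\qquad [Z(s)v]_i=0\ \ (i\notin\Iw).
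\end{equation}
The placement $\Iu$ is \emph{protective} if no vector is hidden from $\Iu$
at any $s$ with $\Re s>0$. It is \emph{strictly protective} if this holds
for $\Re s\geq0$.
\end{definition}

A hidden vector describes a motion $ve^{st}$ of the bus angles that is
forced only at protected buses and leaves the buses of $X$ at rest. Since
$Z$ is symmetric, no vector is hidden from $\Iu$ at $s$ if and only if
\[
A(s)=Z(s)[(\Iu)^c,(\Iw)^c]
\]
has full row rank.

\begin{lemma}[Principal submatrices]\label{lem:principal}
If $W\subsetneq\I$ and $\Re s\geq0$, then $\det Z(s)[W,W]\neq0$.
\end{lemma}

\begin{proof}
For $s\neq0$ and any nonzero $v$ supported on $W$,
\[
\Re(\bar s\,v^*Zv)=(|s|^2v^*Mv+v^*Lv)\Re s+|s|^2v^*Ev>0.
\]
For $s=0$, $L[W,W]$ is positive definite because $\mathcal{G}$ is
connected.
\end{proof}

Taking $W=(\Iw)^c$ shows that every placement with $\Iw\subseteq\Iu$ is
strictly protective. The next result shows that a placement that is not
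protective fails even if $p$ is known in advance.

\begin{proposition}[Necessity]\label{prop:necessity}
If $\Iu$ is not protective, then there is a pulse for which no locally
integrable input keeps $x$ bounded and in $\Gamma$.
\end{proposition}

\begin{proof}
Let $v$ be hidden from $\Iu$ at $s$, with $\Re s>0$. The vector
$\eta=Z(s)v$ is supported on $\Iw$. Pick $l$ with $v_l\neq0$ and let
$p=P\mathbf{e}_l$ on $[0,1]$. Suppose that some input keeps $x$ bounded
and in $\Gamma$. Put $\theta(t)=\int_0^t\omega$, so that $D^Tf=L\theta$,
and
\[
h=v^T\big(M\omega+(sM+E)\theta\big).
\]
Since $v^Tu=0$, we have $\dot h=sh+v^Tp-\eta^T\theta$. Moreover, $h(0)=0$
and $h$ grows at most linearly. Integrating $\partial(e^{-st}h)$ over
$[0,\infty)$ and multiplying by $s$ gives
\[
Pv_l(1-e^{-s})=s\!\int_0^\infty\! e^{-st}\eta^T\theta\,dt
=\int_0^\infty\! e^{-st}\eta^T\omega\,dt.
\]
The modulus of the last integral is at most
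$\sum_{i\in\Iw}|\eta_i|\max\{\bar\omega_i,-\underline\omega_i\}/\Re s$.
As $e^{-s}\neq1$, this is impossible for large $P$.
\end{proof}

\subsection{Inversion of the network}

We now construct inputs that move each protected frequency independently
of the others.

\begin{lemma}[Right inverse of least order]\label{lem:inverse}
Let $\Iu$ be protective. There is an integer $r\geq1$ such that the $k$th
singular value of $G$ satisfies
\begin{equation}\label{eq:r}
cs^{-r}\leq\sigma_k(G(s))\leq Cs^{-r}
\end{equation}
for all large real $s$. There are also a real monic polynomial $q$ of
degree $\nu\geq1$, with no root in $\Re s>0$, and a real polynomial matrix
$K$ of degree at most $\nu+r$, such that
\begin{equation}\label{eq:inverse}
G(s)K(s)=q(s)I_k.
\end{equation}
If $\Iu$ is strictly protective, the only root of $q$ on the imaginary
axis is a simple root at $0$.
\end{lemma}

\begin{proof}
Let $a$ be the monic greatest common divisor of the maximal minors of $A$,
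with $a=1$ if $A$ has no rows. Its roots are the points where $A$ loses
row rank. For each maximal square submatrix, its adjugate padded with zero
rows is a right inverse of $A$ up to the corresponding minor. B\'ezout's
identity then gives a polynomial matrix $R$ with $AR=aI$.

Let $\Phi$ be the $n\times k$ matrix whose rows in $\Iw$ form $aI_k$ and
whose other rows form $-R\,Z[(\Iu)^c,\Iw]$. The rows of $Z\Phi$ outside
$\Iu$ vanish. Calling the remaining rows $K_0$, we get $GK_0=saI_k$. Thus
$H_0=K_0/(sa)$ is a right inverse of $G$ with no pole in $\Re s>0$.

In particular, $G(s)$ has rank $k$ for real $s>0$. The rational matrix
$H_1=G^T(GG^T)^{-1}$ has norm $1/\sigma_k(G(s))$ there. Let $r$ be the
order of its pole at infinity. This gives~\eqref{eq:r}, and $r\geq1$
because $G$ is strictly proper.

Expand $H_1$ at infinity in decreasing powers of $s+1$, and let $H_2$ be a
finite truncation of this series. Define
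\[
H=H_2+H_0(I_k-GH_2)=H_2+H_0G(H_1-H_2).
\]
Then $GH=I_k$. By the second expression, $H=O(|s|^r)$ at infinity if the
truncation is long enough. By the first, $H$ has a common denominator
$q=sa\,q_0$, where $q_0$ is monic and its roots have negative real part.
Take $K=qH$.
\end{proof}

Suppose $\psi:[0,\infty)\to\real^k$ is of class $C^{\nu+r}$ and vanishes
near $t=0$. By~\eqref{eq:inverse}, the input $u=K(\partial)\psi$ yields
\begin{equation}\label{eq:decoupled}
\omega_i=\omega_i^{\ol}+q(\partial)\psi_i,\qquad i\in\Iw.
\end{equation}
The design problem thus splits into $k$ scalar problems.

\subsection{Reference trajectory generation}

Two difficulties remain. The correction $q(\partial)\psi_i$ must have $r$
derivatives available in real time, although it has to follow a signal
that is only Lipschitz, with an unknown constant. Also, $\psi_i$ must
return to zero, although $q$ has roots on the imaginary axis.

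For the first difficulty, let $\beta(e)=e\exp(1/(1-e^2))$, an odd
increasing bijection from $(-1,1)$ onto $\real$. Given $\delta>0$ and a
continuous signal $\zeta_0$, consider the filter
\begin{equation}\label{eq:filter}
\dot\zeta_l=\beta\Big(\frac{r}{\delta}(\zeta_{l-1}-\zeta_l)\Big),\quad
\zeta_l(0)=\zeta_0(0),
\end{equation}
for $l=1,\dots,r$. While the solution exists, induction on $l$ shows that
$\zeta_l$ is $C^l$ and that its first $l$ derivatives are smooth functions
of $(\zeta_0,\dots,\zeta_l)$. They can therefore be evaluated without
differentiating $\zeta_0$.

\begin{lemma}[Causal smoothing]\label{lem:filter}
Let $\zeta_0$ be $\Lambda$-Lipschitz, with $\Lambda\geq2$. Then the
arguments of $\beta$ in~\eqref{eq:filter} stay in a compact subset of
$(-1,1)$, the solution exists for all $t\geq0$, and
$|\zeta_r-\zeta_0|<\delta$. Moreover,
\[
|\partial^j\zeta_r|\leq C\Lambda^j(\log 2\Lambda)^C,\qquad 1\leq j\leq r,
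\]
where $C$ depends only on $r$ and $\delta$.
\end{lemma}

\begin{proof}
Let $e_l=r(\zeta_{l-1}-\zeta_l)/\delta$, and suppose that $\zeta_{l-1}$ is
$\Lambda$-Lipschitz. Then
$\dot e_l=(r/\delta)(\dot\zeta_{l-1}-\beta(e_l))$ almost everywhere, so
$|e_l|$ decreases whenever $|\beta(e_l)|>\Lambda$. As $e_l(0)=0$, we have
$|\beta(e_l)|\leq\Lambda$ at all times, and $\zeta_l$ is
$\Lambda$-Lipschitz. Induction on $l$ proves the first three claims.

The bound $|\beta(e)|\leq\Lambda$ implies $\exp(1/(1-e^2))\leq2\Lambda$.
Each derivative $\beta^{(\mu)}$ is this exponential times a polynomial in
$e$ and $1/(1-e^2)$. Hence
$|\beta^{(\mu)}(e_l)|\leq C\Lambda(\log2\Lambda)^C$ for $\mu\leq r$. For
$1\leq j<l$, the chain rule writes $\partial^{j+1}\zeta_l$ as a fixed
linear combination of terms
\[
\beta^{(\mu)}(e_l)\,\partial^{j_1}e_l\cdots\partial^{j_\mu}e_l,
\qquad j_1+\dots+j_\mu=j.
\]
Induction on $j$ gives the stated bound for $\partial^j\zeta_l$ whenever
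$j\leq l$.
\end{proof}

For the second difficulty we use an explicit smooth form of null
controllability with small inputs, cf.~\cite{Son84}. Fix a smooth $\chi$
that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$.

\begin{lemma}[Slow recovery]\label{lem:recovery}
Let $q$ be as in Lemma~\ref{lem:inverse}. For $\Psi\in\real^\nu$, let
$\phi_\Psi$ solve $q(\partial)\phi=0$ with
$(\phi,\dots,\partial^{\nu-1}\phi)(0)=\Psi$. There is a constant $C_q$
such that, for all $\Psi$ and all $T\geq1$, the smooth function
\[
\rho_{\Psi,T}(t)=q(\partial)\big[\chi(t/T)\phi_\Psi(t)\big]
\]
is supported in $[T/3,2T/3]$ and satisfies
$|\rho_{\Psi,T}|\leq C_q\|\Psi\|/T$.
\end{lemma}

\begin{proof}
The claim on the support is immediate. By linearity, it suffices to bound
the expression for $\phi=t^je^{\lambda t}$, where $\lambda$ is a root of
$q$ of multiplicity $\mu>j$. With $\chi_j(\tau)=\tau^j\chi(\tau)$,
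\[
(\partial-\lambda)^\mu\big[\chi(t/T)t^je^{\lambda t}\big]
=T^{j-\mu}e^{\lambda t}\chi_j^{(\mu)}(t/T).
\]
The function $\chi_j^{(\mu)}$ is supported in $[1/3,2/3]$, and
$\Re\lambda\leq0$. So the right-hand side and each of its derivatives are
$O(1/T)$, uniformly in $t$. Applying the remaining factor of $q$ finishes
the proof.
\end{proof}

\section{From open-loop inversion to closed-loop feedback}

We now assemble the controller, prove the main result, and then quantify
the input that remote protection requires.

\subsection{Control with stability and frequency invariance}

Let $\Iu$ be protective and fix a tolerance $\delta_0>0$. At time $0$,
each protected bus $i$ forms the smallest closed interval $\mathcal{J}_i$
containing $\mathcal{T}_i$ and $\omega_i(0)$, and sets
\[
\delta_i=\min\Big\{\delta_0,\tfrac15\operatorname{dist}
\big(\mathcal{J}_i,\{\underline\omega_i,\bar\omega_i\}\big)\Big\}.
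\]
This number is positive when $x(0)\in\Gamma^\circ$. Write
$\mathcal{J}_i^\ell$ for the closed $\ell\delta_i$-neighborhood of
$\mathcal{J}_i$. Choose a smooth $\sat_i:\real\to\mathcal{J}_i^3$ that is
the identity on $\mathcal{J}_i^2$ and whose derivative has compact support
and values in $[0,1]$.

Bus $i$ runs the filter~\eqref{eq:filter} with $\delta=\delta_i$ and
states $\zeta_{i,1},\dots,\zeta_{i,r}$, together with
\begin{subequations}\label{eq:controller}
\begin{align}
\zeta_{i,0}&=\omega_i-y_i,\qquad y_i=y_i^{\tr}+y_i^{\rec},\\
y_i^{\tr}&=\sat_i(\zeta_{i,r})-\zeta_{i,r},\\
q(\partial)\psi_i&=y_i.
\end{align}
The filter states start at $\omega_i(0)$, and
$\Psi_i=(\psi_i,\dots,\partial^{\nu-1}\psi_i)$ starts at $0$. The recovery
signal is replanned at times $t_0=0<t_1<\cdots$, which depend on $i$,
according to
\begin{align}
T_j&=\max\{1,C_q\|\Psi_i(t_j)\|/\delta_i\},\quad t_{j+1}=t_j+T_j,\\
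y_i^{\rec}(t)&=\rho_{\Psi_i(t_j),T_j}(t-t_j),\quad t\in[t_j,t_{j+1}].
\end{align}
Finally, with $\psi=(\psi_i)_{i\in\Iw}$, the controlled buses apply
\begin{equation}
u=K(\partial)\psi.
\end{equation}
\end{subequations}

Since $K$ has degree at most $\nu+r$, the input is a fixed linear
combination of the $\Psi_i$ and of $y_i,\dots,\partial^ry_i$. Bus $i$
computes these quantities from its own frequency and its internal states,
and sends them to the controlled buses.

By Lemma~\ref{lem:recovery}, $y_i^{\rec}$ is smooth and
$|y_i^{\rec}|\leq\delta_i$. By linearity, on $[t_j,t_{j+1}]$ we have
\begin{equation}\label{eq:split}
\psi_i(t)=\chi\Big(\frac{t-t_j}{T_j}\Big)\phi_{\Psi_i(t_j)}(t-t_j)
+\tilde\psi_i(t),
\end{equation}
where $q(\partial)\tilde\psi_i=y_i^{\tr}$ with zero data at $t_j$.

\begin{theorem}[Remote control with stability and frequency
invariance]\label{thm:main}
For system~\eqref{eq:model}, the following are equivalent.
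\begin{enumerate}
\item[(a)] The placement $\Iu$ is protective.
\item[(b)] For every pulse, some locally integrable input keeps $x$
bounded and in $\Gamma$.
\item[(c)] For every $\delta_0>0$ there is a causal controller, measuring
only $(\omega_i)_{i\in\Iw}$, with the following properties. For every
$x(0)\in\Gamma^\circ$ and every $p$ satisfying Assumption~\ref{as:p}, the
closed loop has a unique solution on $[0,\infty)$, $u$ is continuous, and:
\begin{enumerate}
\item[(i)] $x(t)\to x_\infty$. For constant $p$, the equilibrium is also
Lyapunov stable with respect to $x(0)$.
\item[(ii)] $u=0$ up to the first time at which
$\omega_i\notin\mathcal{T}_i$ for some $i\in\Iw$. At all times and for all
$i\in\Iw$, $\omega_i(t)\in\mathcal{T}_i$ implies
$|\omega_i(t)-\omega_i^{\ol}(t)|\leq\delta_0$.
\item[(iii)] $u=0$ after a finite time.
\item[(iv)] $x(t)\in\Gamma^\circ$ for all $t\geq0$.
\end{enumerate}
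\end{enumerate}
Under~(a), the law~\eqref{eq:controller} is such a controller. A
controller as in~(c), with the local dead zone~\eqref{eq:deadzone} in
place of~(ii), exists if and only if $\Iw\subseteq\Iu$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by
Proposition~\ref{prop:necessity}. Assume~(a) and
apply~\eqref{eq:controller}.

\emph{Well-posedness.} The replanning times of each bus are at least one
time unit apart. Between replanning times, the closed loop is an ordinary
differential equation that is locally Lipschitz on the open set where all
arguments of $\beta$ lie in $(-1,1)$. It therefore has a unique maximal
solution. Along it, $\zeta_{i,0}$ is continuous, so $y_i$ is $C^r$,
$\psi_i$ is $C^{\nu+r}$, and $u$ is continuous. Also, $\psi_i$ vanishes
near $t=0$, since $\zeta_{i,r}(0)\in\mathcal{J}_i$ and $\Psi_i(0)=0$.
Hence~\eqref{eq:decoupled} holds on the interval of existence, and
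\begin{equation}\label{eq:imc}
\zeta_{i,0}=\omega_i-y_i=\omega_i^{\ol}.
\end{equation}
This signal is Lipschitz, so Lemma~\ref{lem:filter} applies. The remaining
states solve linear equations with locally bounded forcing. The solution
is thus global.

\emph{Property (iv).} By~\eqref{eq:imc},
\begin{equation}\label{eq:close}
|\omega_i-\sat_i(\zeta_{i,r})|
=|\zeta_{i,0}-\zeta_{i,r}+y_i^{\rec}|<2\delta_i.
\end{equation}
So $\omega_i$ is at distance less than $5\delta_i$ from $\mathcal{J}_i$,
and lies in $(\underline\omega_i,\bar\omega_i)$.

\emph{Property (ii).} If $\omega_i^{\ol}(t)\in\mathcal{T}_i$, then
$\zeta_{i,r}(t)\in\mathcal{J}_i^1$ and $y_i^{\tr}(t)=0$. Until some
protected $\omega_i^{\ol}$ leaves $\mathcal{T}_i$, we therefore have
$\psi=0$, $u=0$, and $x=x^{\ol}$. This proves the first claim. If
$\omega_i(t)\in\mathcal{T}_i$, then~\eqref{eq:close} puts
$\sat_i(\zeta_{i,r}(t))$ in the interior of $\mathcal{J}_i^2$. Since
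$\sat_i$ is nondecreasing, $\zeta_{i,r}(t)\in\mathcal{J}_i^2$. Hence
$y_i(t)=y_i^{\rec}(t)$, which proves the second claim.

\emph{Property (iii).} As
$\omega_i^{\ol}\to\omega_\infty\in\mathcal{T}_i$, there is a $j$ such that
$y_i^{\tr}=0$ on $[t_j,\infty)$. Then~\eqref{eq:split} gives
$\Psi_i(t_{j+1})=0$, and $\psi_i$ is zero from then on. This holds for
each of the finitely many protected buses.

\emph{Property (i).} By~(iii), $x-x^{\ol}\to0$. If $p$ is constant and
$x(0)$ is close to the equilibrium, the protected open-loop frequencies
never leave their threshold intervals. Then $u\equiv0$, and stability is
inherited from the open loop.

\emph{Local dead zone.} Necessity of $\Iw\subseteq\Iu$ is
Lemma~\ref{lem:limits}(b). For sufficiency we use the sign condition
of~\cite{ZC18} with a barrier gain. For $i\in\Iw$, let
$\gamma_i:(\underline\omega_i,\bar\omega_i)\to\real$ be locally Lipschitz,
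nondecreasing, onto, and zero on $\mathcal{T}_i$. Set
$u_i=-\gamma_i(\omega_i)$ on $\Iw$ and $u_i=0$ elsewhere, so
that~\eqref{eq:deadzone} holds. With
$(\tilde f,\tilde\omega)=x-x_\infty$, we have
$\tilde\omega^Tu\leq-c\|u\|$. The function
$V=\frac12(\tilde f^TY_b^{-1}\tilde f+\tilde\omega^TM\tilde\omega)$
satisfies
\begin{align*}
\dot V&=-\tilde\omega^TE\tilde\omega+\tilde\omega^T(p-p^*+u)\\
&\leq C\|p-p^*\|^2-c\|u\|.
\end{align*}
Thus $x$ is bounded and $u$ is integrable on the maximal interval of
existence. All terms of $M_i\dot\omega_i$ other than $u_i$ are then
bounded, so each protected frequency stays in a compact subset of
$(\underline\omega_i,\bar\omega_i)$. This gives global existence and~(iv).
Integrability of $u$ gives $x-x^{\ol}\to0$, and hence convergence
and~(iii). Stability follows as above.
\end{proof}

\subsection{Control effort}

The integer $r$ in~\eqref{eq:r} equals $1$ if $\Iw\subseteq\Iu$, because
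$sZ(s)^{-1}=M^{-1}/s+O(s^{-2})$. To interpret it further, expand
$Z(s)^{-1}$ in a Neumann series around the diagonal of $Z(s)$. For real
$s>0$ all terms are nonnegative. The entry for two buses at graph distance
$d$ is therefore of exact order $s^{-2d-2}$. For a single protected bus at
distance $d$ from $\Iu$, this gives $r=2d+1$. The next result shows that
$r$ determines the peak input needed against large pulses.

\begin{proposition}[Optimal growth of the peak input]\label{prop:effort}
Let $\Iu$ be strictly protective. There are $c,C>0$, independent of $P$,
such that the following hold for all large $P$.
\begin{enumerate}
\item[(a)] For every pulse of size $P$, controller~\eqref{eq:controller}
satisfies $\sup_t\|u(t)\|\leq CP^r(\log P)^C$.
\item[(b)] For some pulse of size $P$, every input that keeps $x$ in
$\Gamma$ satisfies $\sup_t\|u(t)\|\geq cP^r$.
\end{enumerate}
\end{proposition}

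\begin{proof}
(a) The signal $\omega_i^{\ol}$ is $CP$-Lipschitz and bounded by
$CPe^{-ct}$. The map $\zeta\mapsto\sat_i(\zeta)-\zeta$ is $1$-Lipschitz
and vanishes on $[-\delta_i,\delta_i]$, so
$|y_i^{\tr}|\leq|\omega_i^{\ol}|$. By Lemma~\ref{lem:filter} and the chain
rule, the derivatives of $y_i^{\tr}$ of order at most $r$ are bounded by
$CP^r(\log P)^C$.

By the last claim of Lemma~\ref{lem:inverse}, the companion matrix of $q$
generates a bounded semigroup. The state of $\tilde\psi_i$
in~\eqref{eq:split} is therefore bounded by
$C\int_0^\infty|y_i^{\tr}|\leq CP$. The first term of~\eqref{eq:split}
vanishes near $t_{j+1}$, so $\|\Psi_i(t_j)\|\leq CP$ for all $j$. As
$T_j\geq1$, the derivatives of that term up to order $\nu+r$ are also
bounded by $CP$. The same bound then holds for $\Psi_i$ and for the
derivatives of $y_i^{\rec}$ up to order $r$. This covers every term of
$u$.

(b) For large real $s$, choose a unit vector $\eta\in\real^{\Iw}$ with
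$\|\eta^TG(s)\|\leq Cs^{-r}$, and a bus $i\in\Iw$ with
$|\eta_i|\geq k^{-1/2}$. Let $p=P\mathbf{e}_i$ on $[0,1]$, and let $u$
keep $x$ in $\Gamma$ with $\bar u=\sup_t\|u(t)\|<\infty$. Denoting Laplace
transforms at $s$ by hats,
\[
\eta^T\hat\omega_{\Iw}
=P(1-e^{-s})\,\eta^TZ(s)^{-1}[\Iw,\{i\}]+\eta^TG(s)\hat u.
\]
Safety gives $\|\hat\omega_{\Iw}\|\leq C_1/s$. Also
$\|\hat u\|\leq\bar u/s$ and $Z(s)^{-1}=M^{-1}s^{-2}+O(s^{-3})$. Hence
\[
c_1Ps^{-2}\leq C_1s^{-1}+C\bar u\,s^{-r-1},
\]
with constants independent of $s$ and $P$. The choice $s=c_1P/(2C_1)$
yields $\bar u\geq cP^r$.
\end{proof}

\section{From the rank condition to network topology}

Definition~\ref{def:protective} involves the parameters of the network. We
now examine how far the graph alone decides it. A \emph{separator} is a
set of buses that meets every path from $\Iu$ to $\Iw$. In particular,
$\Iu$ and $\Iw$ are separators. A property holds for \emph{generic}
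parameters if it holds for all positive $(M,E,Y_b)$ outside the zero set
of a nonzero polynomial. The key step is that, generically, only
separators with at most $k$ buses matter.

\begin{lemma}[Reduction to small separators]\label{lem:separator}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Re s\geq0$, every vector hidden from a separator at $s$ is
hidden from $\Iu$ at $s$.
\item[(b)] For generic parameters and all $s\neq0$, every vector hidden
from $\Iu$ at $s$ is hidden from a separator with at most $k$ buses.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v$ be hidden from the separator $X$, and let $W$ be the union of
the components of $\mathcal{G}-X$ that meet $\Iu$. Then $W$ is disjoint
from $\Iw$, and its outside neighbors lie in $X$. So~\eqref{eq:hidden}
gives $Z(s)[W,W]v_W=0$, and $v_W=0$ by Lemma~\ref{lem:principal}. The
claim follows from $\Iu\subseteq W\cup X$.

(b) Let $v$ be hidden from $\Iu$ at $s\neq0$. Let $W$ be its support, and
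let $B$ be the set of buses outside $W$ with a neighbor in $W$. A path
from $\Iu$ to $\Iw$ starts outside $W$, so it either ends in
$\Iw\setminus W$ or passes through $B$. Thus $X=B\cup(\Iw\setminus W)$ is
a separator from which $v$ is hidden, and
\begin{equation}\label{eq:count}
|X|-k=|B\setminus\Iw|-|W\cap\Iw|.
\end{equation}
There are finitely many sets $W$. It suffices to show, for each $W$ with
$|X|>k$, that the parameters admitting such a pair $(s,v)$ satisfy a
nontrivial polynomial equation.

Scale $v$ so that a fixed entry in $W$ equals $1$. For
$i\in B\setminus\Iw$, equation~\eqref{eq:hidden} reads
$\sum_{j}b_{ij}v_j=0$, where $j$ ranges over the neighbors of $i$ in $W$.
Solve it for one of these susceptances. Distinct buses $i$ involve
disjoint sets of lines. Next, for $i\in W\setminus\Iw$,
solve~\eqref{eq:hidden} for
\[
E_i=-\frac{M_is^2v_i+[Lv]_i}{s\,v_i}.
\]
All $2n+m$ parameters are now rational functions of $s$, of the $|W|-1$
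free entries of $v$, and of the parameters that we did not solve for.
By~\eqref{eq:count}, the number of these variables is
\begin{multline*}
|W|+2n+m-|B\setminus\Iw|-|W\setminus\Iw|\\
=2n+m-(|X|-k)<2n+m.
\end{multline*}
Any $2n+m$ rational functions of fewer variables are algebraically
dependent. Since ours have real coefficients, they satisfy a nonzero real
polynomial, which depends only on $W$ and the choices above.
\end{proof}

\begin{theorem}[Graph conditions for protection]\label{thm:graph}
\leavevmode
\begin{enumerate}
\item[(a)] If there is no linkage from $\Iu$ to $\Iw$, then $\Iu$ is not
protective for any parameters.
\item[(b)] If some $X\subseteq\Iu$ with $|X|=k$ has exactly one linkage to
$\Iw$, then $\Iu$ is strictly protective for all parameters.
\item[(c)] If every separator with at most $k$ buses has exactly one
linkage to $\Iw$, then $\Iu$ is strictly protective for generic
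parameters.
\item[(d)] If some separator with $k$ buses has two or more linkages to
$\Iw$, then one can insert uncontrolled, unprotected buses along a single
line so that $\Iu$ is not protective for a nonempty open set of parameters
of the resulting network.
\end{enumerate}
Every placement falls under (a), (c), or (d).
\end{theorem}

\begin{proof}
(a) By Menger's theorem, there is a separator $X$ with $|X|<k$. The
homogeneous system~\eqref{eq:hidden} then has fewer than $n$ equations, so
it has a nonzero solution at every $s$. Apply
Lemma~\ref{lem:separator}(a).

(b) By~\eqref{eq:expansion} and Lemma~\ref{lem:principal},
$\det Z(s)[X^c,(\Iw)^c]\neq0$ for $\Re s\geq0$. So no vector is hidden
from $X$ at such $s$, and hence none is hidden from $\Iu$.

(c) A set with fewer than $k$ buses has no linkage to $\Iw$. The
hypothesis therefore implies that all separators have at least $k$ buses.
By the argument for~(b), no vector is hidden from a separator with $k$
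buses when $\Re s\geq0$. Lemma~\ref{lem:separator}(b) then settles every
such $s\neq0$.

For $s=0$, Menger's theorem gives a linkage from some $X\subseteq\Iu$ with
$|X|=k$. Extend its edge set to a spanning tree, and set the susceptances
to $1$ on the tree and $0$ elsewhere. Linkages in a tree are unique, so
the argument for~(b), applied to the tree, gives
$\det L[X^c,(\Iw)^c]\neq0$. This determinant is thus a nonzero polynomial
in the susceptances. Outside its zero set, no vector is hidden from $\Iu$
at $0$.

(d) Let $X$ be the separator. Give the lines the lengths $2,4,\dots,2^m$,
so that distinct linkages from $X$ to $\Iw$ have distinct total lengths.
Let $\Pi_1$ be the shortest. It has a line $e$ that some other linkage
avoids. Let $\Pi_2$ be the shortest linkage avoiding $e$. Increase the
length of $e$ until $\Pi_1$ and $\Pi_2$ have the same length $w$. All
other linkages are then strictly longer.

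Insert buses along $e$, sharing its length equally among the new lines,
until $\Pi_1$ has $d\geq2$ more buses than $\Pi_2$. The set $X$ remains a
separator. Take $M=E=I$, and give a line of length $\ell$ the susceptance
$\varepsilon^\ell$. As $\varepsilon\to0$, $Z(s)$ tends to $zI$, where
$z=s^2+s$. By~\eqref{eq:expansion},
\[
\varepsilon^{-w}\det Z(s)[X^c,(\Iw)^c]\to\pm z^{|\Pi_1^c|}(z^d\pm1),
\]
locally uniformly in $s$. Since $d\geq2$, the factor $z^d\pm1$ has a root
$z_0\neq0$ with $\Re z_0\geq0$. The limit therefore vanishes at
$s_0=(\sqrt{1+4z_0}-1)/2$. Here $\Re s_0>0$, because $\xi=1+4z_0$
satisfies $(\Re\sqrt\xi)^2=(|\xi|+\Re\xi)/2>1$. By Rouch\'e's theorem, the
determinant has a zero in $\Re s>0$ for a small fixed $\varepsilon$ and
for all nearby parameters. Lemma~\ref{lem:separator}(a) gives the claim.

Finally, suppose that there is a linkage from $\Iu$ to $\Iw$. A separator
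with at most $k$ buses meets each of its $k$ paths exactly once. It thus
has $k$ buses and at least one linkage to $\Iw$, so (c) or (d) applies.
\end{proof}

\begin{corollary}[Radial and meshed networks]\label{cor:graph}
If $\mathcal{G}$ is a tree, the equivalent statements of
Theorem~\ref{thm:main} hold if and only if there is a linkage from $\Iu$
to $\Iw$. If $\mathcal{G}$ is $(k+1)$-connected and $|\Iu|\geq k+1$, they
hold for generic parameters, wherever the controllers are located.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:graph}(a),(b) and the
uniqueness of linkages in a tree. For the second, let $X\neq\Iw$ have at
most $k$ buses. Then $\mathcal{G}-X$ is connected and meets both $\Iu$ and
$\Iw$, so $X$ is not a separator. The only linkage from $\Iw$ to itself
consists of single vertices, and Theorem~\ref{thm:graph}(c) applies.
\end{proof}

\section{Examples}

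In the IEEE 39-bus study of~\cite{ZC18}, the protected set is
$\Iw=\{30,31,32\}$, and each of these generators carries a controller.
They are attached to the grid by single lines, ending at buses $2$, $6$,
and $10$. These three lines form the only linkage from $\{2,6,10\}$ to
$\Iw$. By Theorems~\ref{thm:main} and~\ref{thm:graph}(b), the placement
$\Iu=\{2,6,10\}$ protects all three generators for all parameter values,
with no controller at any of them. Each generator frequency is that of its
neighbor passed through a filter of relative degree two, so $r=3$.

Adjacency alone is not enough. Consider a ring of four buses with
$M=E=I$, $b_{12}=b_{23}=b_{34}=1$, and $b_{14}=1/5$. Let $\Iu=\{1\}$ and
$\Iw=\{4\}$. With $z=s^2+s$, the solutions of~\eqref{eq:hidden} are the
multiples of
\[
v=(0,\,1,\,z+2,\,-5),\qquad\text{where }(z+2)^2=-4.
\]
Two of the corresponding values of $s$ are approximately
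$0.17\pm1.48\,\mathrm{i}$. A large enough pulse therefore defeats every
input at bus $1$. Since $v$ vanishes only at bus $1$, a second controller
at any other bus makes the placement protective. By
Corollary~\ref{cor:graph}, so does opening any one line.

\section{Conclusions}

For linearized swing dynamics and initial states in the interior of the
safe set, we have characterized the controller placements that guarantee
transient frequency safety and convergence under all admissible
injections. Whenever these goals are achievable, they are achieved by a
feedback law that measures only the protected frequencies and stops acting
after a finite time. The guarantees rely on an exact model, noiseless and
instantaneous signals, and unconstrained inputs.
Proposition~\ref{prop:effort} shows that large inputs are unavoidable when
the controllers are distant and the disturbance is large. Robustness to
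model error, nonlinear power flows, and the largest disturbance that a
non-protective placement can withstand remain open.

\end{document}
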